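\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\inn}{\mathrm{in}}

\begin{document}

\title{Multi-Way Networks with Arbitrarily Many Relays: A $\Delta$--Y Normal Form for Three-User Linear Two-Way Coding, and Sum-Capacity Approximation for Networks of Star-Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Users exchanging private messages through any number of relays are studied. The reciprocal Gaussian three-way channel ($\Delta$) is known to be approximately equivalent to a Y-channel, and it has been asked whether larger networks admit similar reductions. Two such results are proved. The first concerns linear codes on a three-user linear network with arbitrary topology, antenna numbers and channel matrices, over any field. Two-way rate can be moved from one user pair to another, one for one, until a cut-set bound is met. Consequently, for two-way traffic ($R_{ij}=R_{ji}$), the linear rate region of every such network is that of three two-way links in parallel with one Y-channel. The second result concerns arbitrary codes, any number of users, and any network assembled from reciprocal single-antenna Gaussian star-channels on orthogonal bands. Its sum-capacity is determined within 4 bits per link by a linear program. With three users, the same $\Delta$--Y normal form describes its two-way capacity region within a gap that is linear in the number of links and independent of the channel gains. The converse rests on an entropy inequality that cannot be obtained by merging relays with users.
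\end{abstract}

\section{Introduction}
In multi-way communication, every user is both a source and a destination. With two users and Gaussian noise, this is the two-way channel (TWC) \cite{Shannon}, which separates into two point-to-point channels \cite{Han}. With three users the directions interact. Chaaban, Maier, Sezgin and Mathar \cite{CMSM} approximated the capacity region of the reciprocal Gaussian three-way channel (3WC) by transforming it into a Y-channel, in which the users communicate only through a relay \cite{CS}. They closed by asking whether complicated networks can be reduced to simple ones by relations of this $\Delta$--Y type. This question is the subject of the present paper.

Most related results treat a fixed topology. Examples are the $K$-user star-channel \cite{CSA}, the MIMO 3WC \cite{Neu}, and the Y-channel with direct links \cite{LeeHeath}. For a Y-channel with several parallel relays, achievable degrees of freedom (DoF) were derived in \cite{Ding}. Arbitrary topologies are much harder: two unicast sessions already capture the general multiple-unicast problem \cite{Kamath}. Network equivalence \cite{KEM} and the simplification rules of \cite{EHJ} replace parts of a network by equivalent or bounding models. In undirected wireline networks, routing is optimal with at most five terminal locations \cite{Liu}, but not in general \cite{Zhang}. For wireless networks of arbitrary topology, the closest work is that of Kannan and Viswanath \cite{KV}. For several reciprocal models, including networks of Gaussian multiple-access and broadcast channels, they approximate the capacity region within a logarithmic factor and the all-to-all sum-capacity within a constant factor, up to a power loss.

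Our first result is that \emph{for linear codes and two-way traffic, every three-user linear network is equivalent to a $\Delta$ in parallel with a Y} (Fig.~\ref{Fig}). Here, two-way traffic means that each pair of users communicates at the same rate in both directions. The network may have cycles, interference, multiple antennas, and non-generic or non-reciprocal channels. The result follows from an exchange theorem, which also applies to asymmetric traffic. Its proof has three steps:
\begin{itemize}
\item superimposing a maximum flow on a given code without losing rate,
\item turning the unused capacity of the two cuts around one user into two channels that compute sums, and
\item combining these channels so that two-way rate passes from one pair to another.
\end{itemize}
The last two steps are in the spirit of the interference neutralization used in \cite{CMSM}. The normal form resembles the decomposition of tripartite stabilizer states into Bell pairs and GHZ states \cite{BFG}, although that result is not used here.

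The exchange theorem is restricted to linear codes, and it leaves one number, the largest two-way sum-rate, unevaluated. Our second result removes both limitations for networks of Gaussian star-channels on orthogonal bands. Such a star is a multiple-access channel together with its reciprocal broadcast channel, as in \cite{KV}. For any topology and any number of users, we determine the sum-capacity and the per-user throughput region within an additive gap, with no multiplicative loss. This is a wireless and information-theoretic counterpart of the Lov\'asz--Cherkassky theorem \cite{Lovasz,Cherkassky}. Its combinatorial part adapts the known duality for node-capacitated multiflows \cite{GVY,Hirai}, and its physical layer is the successive channel decomposition (SCD) of \cite{CMSM}. The new ingredient is the matching converse.

Section~\ref{Sec:Model} defines the two models and Section~\ref{Sec:Main} states the results. Section~\ref{Sec:Outer} derives the outer bounds. Sections~\ref{Sec:Linear} and~\ref{Sec:Star} prove achievability in the two models. Section~\ref{Sec:Special} treats special cases, and Section~\ref{Sec:Conc} concludes.

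\begin{figure}[t]
\centering
\begin{tikzpicture}[semithick]
\node[draw] (u1) at (2.5,3.6) {User 1};
\node[draw] (u2) at (0,0) {User 2};
\node[draw] (u3) at (5,0) {User 3};
\node[draw,fill=gray!20] (r) at (2.5,1.3) {Relay};
\draw[<->] (u1) -- node[left] {$a_3$} (u2);
\draw[<->] (u2) -- node[below] {$a_1$} (u3);
\draw[<->] (u3) -- node[right] {$a_2$} (u1);
\draw[<->,dashed] (r) -- node[right] {$b$} (u1);
\draw[<->,dashed] (r) -- node[above] {$b$} (u2);
\draw[<->,dashed] (r) -- node[above] {$b$} (u3);
\end{tikzpicture}
\caption{The $\Delta$--Y normal form: three orthogonal two-way links (solid) in parallel with one Y-channel (dashed).}
\label{Fig}
\end{figure}

\section{Notation and System Model}
\label{Sec:Model}
\subsection{Notation}
Logarithms are binary. We write $x^{(n)}=(x(1),\ldots,x(n))$, $x^+=\max\{0,x\}$, $C(x)=\frac12\log(1+x)$ and $\hat C(x)=(\frac12\log x)^+$, with $\hat C(0)=0$.

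A network has a finite set $V$ of full-duplex nodes. The users are $\K=\{1,\ldots,K\}\subseteq V$, and the other nodes are relays. As in \cite{CMSM}, $w_{ji}$ is the message from user $i$ to user $j$, and $R_{ji}$ is its rate. We write $w_i$ for all messages sent by user $i$. The \emph{throughput} of user $i$ is $r_i=\sum_{j\ne i}R_{ij}$. A rate tuple $\R$ is \emph{two-way} if $R_{ij}=R_{ji}$ for all $i\ne j$. The tuple with $R_{ij}=R_{ji}=1$ and all other entries zero is denoted $\e_{ij}$. When $K=3$, the indices $i,j,k$ are distinct users.

\subsection{System Model: Linear Network}
A linear network has $K=3$ users. Each node $v$ has an input vector and an output vector over a field $\F$, related by
\begin{align}
y_v(t)=\sum_{v'\in V}H_{vv'}x_{v'}(t).
\end{align}
The dimensions and the matrices are arbitrary, constant, and known to all nodes.

In a \emph{linear code} of length $n$ and dimensions $\mathbf d=(d_{ji})$, we have $w_{ji}\in\F^{d_{ji}}$. The input $x_v(t)$ is a linear function of $y_v^{(t-1)}$ and of the messages sent by $v$, and this function may depend on $t$. Each user $j$ recovers its desired messages exactly, as linear functions of $(y_j^{(n)},w_j)$. The \emph{linear rate region} $\D$ is the closure of the set of tuples $\mathbf d/n$. It is convex and closed under lowering rates. For $\F=\mathbb R$ or $\mathbb C$, it is the linear DoF region of the Gaussian network with the same matrices. Beamforming, alignment and neutralization over arbitrary symbol extensions are all included.

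Let $H_{\Omega',\Omega}$ be the matrix from the inputs of a node set $\Omega$ to the outputs of $\Omega'$. Define
\begin{align}
\lambda_i^{\out}=\min_{\Omega\cap\K=\{i\}}\rank H_{\Omega^c,\Omega},\qquad
\lambda_i^{\inn}=\min_{\Omega\cap\K=\{i\}}\rank H_{\Omega,\Omega^c}.
\end{align}
The cut-set bounds are
\begin{align}
\label{Cut}
R_{ji}+R_{ki}\le\lambda_i^{\out},\qquad R_{ij}+R_{ik}\le\lambda_i^{\inn},\qquad i=1,2,3.
\end{align}

\subsection{System Model: Network of Star-Channels}
Here $K\ge2$ is arbitrary. The network consists of finitely many stars, each on its own band. Star $s$ has a hub, indexed $0$, and leaves indexed $1,\ldots,L_s$. These are distinct nodes of $V$, and any of them may be a user. A node may belong to any number of stars, in either role. On band $s$,
\begin{align}
y_{s,0}(t)&=\sum_{\ell=1}^{L_s}h_{s,\ell}\,x_{s,\ell}(t)+z_{s,0}(t),\\
y_{s,\ell}(t)&=h_{s,\ell}\,x_{s,0}(t)+z_{s,\ell}(t),\qquad \ell=1,\ldots,L_s.
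\end{align}
All quantities are real, the noises are i.i.d.\ $\mathcal N(0,1)$, and each input has average power at most $P$. A star with one leaf is a TWC, and a star with three users around a relay is a Y-channel. The number of \emph{links} is $L=\sum_sL_s$.

The messages are independent and uniform. The inputs of a node are arbitrary functions of its messages and of its past outputs on all bands. A tuple is achievable if it is a limit of rates attained with vanishing error probability. The sum-capacity $C_\Sigma$ is the largest achievable value of $\sum_ir_i$.

Put $\Gamma_{s,\ell}=h_{s,\ell}^2P$. Order the leaves so that $\Gamma_{s,1}\ge\cdots\ge\Gamma_{s,L_s}$, and set $\Gamma_{s,L_s+1}=0$. The $\ell$-th \emph{sub-channel} of star $s$ is the node set $B$ consisting of the hub and leaves $1,\ldots,\ell$. Its \emph{width} is
\begin{align}
c_B=\hat C(\Gamma_{s,\ell})-\hat C(\Gamma_{s,\ell+1}).
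\end{align}
There are $L$ sub-channels, counted with multiplicity. A node set \emph{splits} $B$ if it contains some but not all nodes of $B$.

\section{Summary of the Main Results}
\label{Sec:Main}
The first result says that only the cut-set bounds restrict how two-way rate is divided among the three pairs.

\begin{theorem}[Exchange]
\label{Thm:Exchange}
In a three-user linear network, let $\R\in\D$. Let $\R'\ge0$ satisfy the cut-set bounds \eqref{Cut}, and suppose that
\begin{align}
R'_{ij}-R'_{ji}=R_{ij}-R_{ji}\ \text{ for all } i\ne j,\qquad \sum_{i\ne j}R'_{ij}\le\sum_{i\ne j}R_{ij}.
\end{align}
Then $\R'\in\D$.
\end{theorem}

For $a_1,a_2,a_3,b\ge0$, let $\mathcal P(a_1,a_2,a_3;b)$ be the set of non-negative two-way tuples with
\begin{align}
R_{ij}+R_{ik}&\le a_j+a_k+b,\qquad i=1,2,3,\label{P1}\\
R_{12}+R_{13}+R_{23}&\le a_1+a_2+a_3+b.\label{P2}
\end{align}
This is the two-way capacity region of the network in Fig.~\ref{Fig}, as verified in Section~\ref{Sec:Special}.

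\begin{theorem}[$\Delta$--Y normal form]
\label{Thm:Normal}
In a three-user linear network, let $\lambda_i=\min\{\lambda_i^{\out},\lambda_i^{\inn}\}$, and let $\sigma$ be the maximum of $R_{12}+R_{13}+R_{23}$ over the two-way tuples in $\D$. Then the set of two-way tuples in $\D$ is $\mathcal P(a_1,a_2,a_3;b)$, where
\begin{align}
\label{Param}
a_i=(\sigma-\lambda_i)^+,\qquad b=\sigma-a_1-a_2-a_3\ge0.
\end{align}
\end{theorem}

This follows directly from Theorem~\ref{Thm:Exchange}. A tuple attaining $\sigma$ has $R_{jk}\ge a_i$ by \eqref{Cut}, so $b\ge0$. The right-hand sides of \eqref{P1} and \eqref{P2} equal $\min\{\lambda_i,\sigma\}$ and $\sigma$, so these inequalities are necessary. Theorem~\ref{Thm:Exchange}, applied to a tuple attaining $\sigma$, shows that they are sufficient.

For networks of star-channels we obtain explicit answers that hold for all codes. For $S\subseteq\K$, define
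\begin{align}
\label{f}
f(S)=\min_{(V_i)_{i\in S}}\ \sum_Bc_B\,\min\bigl\{2,\ |\{i\in S:V_i\text{ splits }B\}|\bigr\},
\end{align}
where the minimum is over pairwise disjoint node sets with $V_i\cap\K=\{i\}$. These sets need not cover $V$.

\begin{theorem}
\label{Thm:Star}
Consider a $K$-user network of Gaussian star-channels on orthogonal bands, with $L$ links.
\begin{enumerate}
\item[(a)] The sum-capacity satisfies $f(\K)-L\le C_\Sigma\le f(\K)+3L$.
\item[(b)] Every achievable tuple satisfies $\sum_{i\in S}r_i\le f(S)+3L$ for all $S\subseteq\K$. Conversely, let $\bar r_1,\ldots,\bar r_K\ge0$ satisfy $\sum_{i\in S}\bar r_i\le f(S)$ for all $S$. Then some achievable two-way tuple has $r_i\ge\bar r_i-(L+K)/2$ for all $i$.
\item[(c)] Let $K=3$, and define $a_i$ and $b$ by \eqref{Param} with $\lambda_i=f(\{i\})$ and $\sigma=f(\K)/2$. Then $b\ge0$. Every achievable two-way tuple satisfies \eqref{P1}--\eqref{P2} with $3L$ added to the right-hand sides. For every $\R\in\mathcal P(a_1,a_2,a_3;b)$, the rates $(R_{ij}-(L+3)/2)^+$ are achievable.
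\end{enumerate}
Moreover, each $f(S)$ is the value of a linear program of size polynomial in $|V|$ and $L$.
\end{theorem}

It remains to prove Theorems~\ref{Thm:Exchange} and~\ref{Thm:Star}. We begin with the outer bounds.

\section{Outer Bounds}
\label{Sec:Outer}
\subsection{Cut-set Bounds for Linear Codes}
After stacking the $n$ time instants, a linear code takes the form
\begin{align}
\label{Loop}
x_v=F_vy_v+u_v,
\end{align}
where $F_v$ is strictly causal, $u_i=E_iw_i$ at the users, and $u_v=0$ at the relays. We will also feed other signals $u_v$ into \eqref{Loop}. The following lemma shows that the maps $F_v$ never change the rank of a cut.

\begin{lemma}
\label{Lem:Loop}
Let $y=Gx$ be a causal linear relation between the input and output sequences of a set of nodes. Let $y=G'u$ be the relation obtained by imposing \eqref{Loop} with strictly causal $F_v$. Then $G'$ is causal, and $\rank G'_{\Omega^c,\Omega}=\rank G_{\Omega^c,\Omega}$ for every $\Omega$.
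\end{lemma}
\begin{proof}
Causality follows by induction on time. Set $u_{\Omega^c}=0$. Then $x_\Omega(t)$ is $u_\Omega(t)$ plus a linear function of $u_\Omega^{(t-1)}$, so the map $u_\Omega\mapsto x_\Omega$ is invertible. Furthermore,
\[
(I-G_{\Omega^c,\Omega^c}F_{\Omega^c})\,y_{\Omega^c}=G_{\Omega^c,\Omega}\,x_\Omega,
\]
where $F_{\Omega^c}$ is block diagonal with blocks $F_v$. The matrix on the left is the identity minus a strictly causal matrix, and is therefore invertible.
\end{proof}

Set all messages originating outside $\Omega$ to zero. Those sent from $\Omega$ to $\Omega^c$ must then be determined by $G'_{\Omega^c,\Omega}u_\Omega$. Their total dimension is thus at most $n\rank H_{\Omega^c,\Omega}$, which proves \eqref{Cut} on $\D$.

\subsection{A Genie-aided Bound with a Public Transcript}
The genie-aided bounds of \cite{CMSM} let one user decode an additional message. Here the genie instead reveals one transcript to all users. A transcript symbol is charged at most twice, however many users there are, because a message has only two endpoints. It is charged only once if some user could have produced it.

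\begin{lemma}
\label{Lem:Public}
Let $S\subseteq\K$, and let $\Theta$ be independent of the messages. Let $U_0(t)$, $U_i(t)$ and $Y_i(t)$, $i\in S$, be discrete random variables with finite entropy given $\Theta$. Put $U(t)=(U_0(t),(U_i(t))_{i\in S})$. Suppose that for each $i\in S$:
\begin{enumerate}
\item $U_i(t)$ is a function of $(\Theta,W_i,U^{(t-1)},Y_i^{(t-1)})$;
\item the messages for user $i$ can be decoded with vanishing error probability from $(\Theta,W_i,U^{(n)},Y_i^{(n)})$.
\end{enumerate}
Then
\begin{align}
\label{Public}
n\sum_{i\in S}r_i\le\sum_{t=1}^n\Bigl[2H(U_0(t)|\Theta)+\sum_{i\in S}\bigl(H(U_i(t)|\Theta)+H(Y_i(t)|U_0(t),\Theta)\bigr)\Bigr]+o(n).
\end{align}
\end{lemma}
\begin{proof}
We omit the conditioning on $\Theta$ and the superscript $(n)$. Expand $H(U)$ by the chain rule, ordering its components first by time and then by index. Let $\eta_i$ be the sum of the terms with index $i$. Then $H(U)=\eta_0+\sum_{i\in S}\eta_i$ and $\eta_i\le\sum_tH(U_i(t))$.

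Expand $H(U,Y_i|W_i)$ in the same order, placing $Y_i(t)$ after $U(t)$. The terms of $U_i$ vanish by the first assumption, and the other terms of $U$ can only decrease. Hence
\[
H(U,Y_i|W_i)\le H(U)-\eta_i+\sum_tH(Y_i(t)|U_0(t)).
\]
Let $M_i$ consist of all messages sent or desired by user $i$. Fano's inequality gives
\begin{align}
nr_i-o(n)&\le H(U,Y_i|W_i)-H(U,Y_i|M_i)\nonumber\\
&\le I(M_i;U)-\eta_i+\sum_tH(Y_i(t)|U_0(t)).\label{PerUser}
\end{align}

Next we use the argument of Shearer's lemma \cite{Shearer}. Order all messages and expand $I(M_i;U)$ by the chain rule. The messages are independent, so a term does not decrease when it is conditioned on all earlier messages. Each message lies in at most two of the $M_i$. Therefore $\sum_{i\in S}I(M_i;U)\le2H(U)$. Summing \eqref{PerUser} over $S$ leaves at most $2\eta_0+\sum_{i\in S}\eta_i$ from the first two terms, which proves \eqref{Public}.
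\end{proof}

\subsection{The Bound for Networks of Star-Channels}
Lemma~\ref{Lem:Public} needs discrete observations. We obtain them by generating each Gaussian noise as the error of a dithered quantizer with a random step size. This device is due to Wilson \cite{Wilson}; see also \cite{ZF,HL}. Appendix~\ref{App:Quant} proves the form that we need.

\begin{lemma}
\label{Lem:Quant}
There is a random seed $\theta$, together with maps $(x,\theta)\mapsto Q\in\mathbb Z$ and $(Q,\theta)\mapsto y\in\mathbb R$, such that $y\sim\mathcal N(x,1)$ for every $x\in\mathbb R$. Suppose these maps are applied to each coordinate of a random vector $X\in\mathbb R^m$, with seeds $\boldsymbol\theta$ independent of each other and of $X$. Then the indices satisfy
\begin{align}
\label{QuantBound}
H(\mathbf Q|\boldsymbol\theta)\le\tfrac12\log\det\bigl(I+\mathbb E[XX^{\mathsf T}]\bigr)+m.
\end{align}
\end{lemma}

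Fix $S$ and sets $V_i$ attaining the minimum in \eqref{f}. Generate every channel output by Lemma~\ref{Lem:Quant} with a fresh seed. At a hub in $V_j$, quantize only the sum of the signals from leaves outside $V_j$, and add the remaining signals afterwards. At every other output, quantize the whole noiseless signal. The joint law of messages, inputs and outputs is unchanged. Let $\Theta$ collect all seeds.

We now distribute the quantizer indices of each star $s$ among $U_0$, $U_i$ and $Y_i$. Below, a maximum over no leaves is zero. Entropies are conditioned on $\Theta$ and averaged over time, and we use concavity of the logarithm to apply the power constraints.

\subsubsection{The hub lies in no $V_i$}
Let $\Gamma'$ be the largest SNR of a leaf in $\bigcup_iV_i$, attained in $V_j$. Let $\Gamma''$ be the largest SNR of a leaf in $\bigcup_{i\ne j}V_i$. The indices $\mathbf Q'$ of the leaves in $V_j$ go into $Y_j$. The indices $\mathbf Q''$ of the leaves in the other sets $V_i$ go into $U_0$. By \eqref{QuantBound}, the contribution of this star to \eqref{Public}, per channel use, is at most
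\begin{align*}
2H(\mathbf Q'')+H(\mathbf Q'|\mathbf Q'')&=H(\mathbf Q'')+H(\mathbf Q',\mathbf Q'')\\
&\le C(L_s\Gamma'')+C(L_s\Gamma')+2L_s.
\end{align*}

\subsubsection{The hub lies in $V_j$}
Let $\Gamma'$ be the largest SNR of a leaf outside $V_j$, and let $\Gamma''$ be the largest SNR of a leaf in $\bigcup_{i\ne j}V_i$. The index of the hub goes into $Y_j$. The indices of the leaves in the other sets $V_i$ go into $U_j$. The signal quantized at the hub has average power at most $L_s^2\Gamma'$, so the contribution is at most
\[
C(L_s^2\Gamma')+1+C(L_s\Gamma'')+L_s.
\]

Since $C(x\Gamma)\le\hat C(\Gamma)+C(x)$, both contributions are at most $\hat C(\Gamma')+\hat C(\Gamma'')+3L_s$. Every sub-channel of the star contains the hub. In both cases, therefore, the sub-channels split at least once have total width $\hat C(\Gamma')$, and those split at least twice have total width $\hat C(\Gamma'')$. Thus $\hat C(\Gamma')+\hat C(\Gamma'')$ is exactly the contribution of the star to \eqref{f}.

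Finally, we check the assumptions of Lemma~\ref{Lem:Public}. Given $\Theta$, every output in $V_i$ is determined by the current inputs in $V_i$ and by indices in $U$ or $Y_i$. The only user in $V_i$ is $i$. By induction on $t$, the tuple $(\Theta,W_i,U^{(t)},Y_i^{(t)})$ determines all outputs in $V_i$ up to time $t$, and hence all inputs in $V_i$ up to time $t+1$. This gives the second assumption. It also gives the first, because $U_i(t)$ is a function of $\Theta$ and of the inputs of hubs in $V_i$ at time $t$. We conclude that
\begin{align}
\sum_{i\in S}r_i\le f(S)+3L,
\end{align}
which proves all converse statements in Theorem~\ref{Thm:Star}.

\section{An Achievable Rate Region for Linear Networks}
\label{Sec:Linear}
This section proves Theorem~\ref{Thm:Exchange}. For a linear code written as in \eqref{Loop}, keep $u_v=0$ at the relays and allow arbitrary $u_1,u_2,u_3$. The users then receive $y_j=\sum_iT_{ji}u_i$. Put
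\begin{align}
T^{\out}=\begin{bmatrix}T_{21}\\T_{31}\end{bmatrix},\qquad T^{\inn}=\begin{bmatrix}T_{12}&T_{13}\end{bmatrix}.
\end{align}

\subsection{Saturating a Cut without Losing Rate}
The relays of a given code may discard everything that the code does not need. In that case $T^{\out}$ and $T^{\inn}$ have smaller rank than the cuts allow. To restore the rank, we use the max-flow min-cut theorem for linear networks \cite{ADT,YS,GIZ}. Appendix~\ref{App:Flow} gives a short proof for arbitrary fields and topologies.

\begin{lemma}
\label{Lem:Flow}
In any linear network there are strictly causal linear relay operations and a constant $c_0$ with the following property. For every $m$, the map from $x_1^{(m)}$ to $(y_2^{(m)},y_3^{(m)})$, with users 2 and 3 silent, has rank at least $m\lambda_1^{\out}-c_0$. The analogous statement holds from users 2 and 3 to user 1, with $\lambda_1^{\inn}$.
\end{lemma}

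Superimposing these operations on a code creates new interference. With three users, this interference can be removed at no cost.

\begin{lemma}
\label{Lem:Saturate}
Suppose a linear code has length $N$ and dimensions $\mathbf d$. There is an integer $c_0$ such that, for every $m$, there are two linear codes of length $mN$ and dimensions $m\mathbf d$. The first has $\rank T^{\out}\ge mN\lambda_1^{\out}-c_0$, and the second has $\rank T^{\inn}\ge mN\lambda_1^{\inn}-c_0$.
\end{lemma}
\begin{proof}
Regard one block of $N$ channel uses, with the maps $F_v$ of the code in place, as a single use of a new linear network with inputs $u_v$ and outputs $y_v$. By Lemma~\ref{Lem:Loop}, its cut ranks are $N$ times the original ones. Use this network $m$ times, with the relays choosing their inputs $u_v$ as in Lemma~\ref{Lem:Flow}. The resulting map between the users has the desired rank.

In block $t$, user $i$ sends $u_i(t)=E_i\tilde w_i(t)$, where $\tilde w_i(t)$ is a modified version of its fresh messages $w_i(t)$. Assume inductively that all messages of earlier blocks have been decoded, and that all signals of earlier blocks are linear functions of these messages. The relay inputs $u_v(t)$ depend only on earlier blocks. Hence the original decoder of user $j$, applied to $(y_j(t),\tilde w_j(t))$, returns
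\[
\tilde w_{ji}(t)+\phi_{ji}(t)+\psi_{ji}(t).
\]
Here $\phi_{ji}(t)$ is a linear function of the earlier messages sent or desired by user $i$. The term $\psi_{ji}(t)$ is a linear function of the earlier messages between users $j$ and $k$. There are no other messages.

User $i$ knows $\phi_{ji}(t)$ and chooses $\tilde w_{ji}(t)=w_{ji}(t)-\phi_{ji}(t)$. User $j$ knows $\psi_{ji}(t)$ and subtracts it. This completes the induction and gives a linear code of dimensions $m\mathbf d$. The corrections add only strictly causal loops at the users. By Lemma~\ref{Lem:Loop}, applied to the three-node system formed by the users, they do not change $\rank T^{\out}$ or $\rank T^{\inn}$.
\end{proof}

\subsection{Turning Spare Rank into Sums}
In the next two lemmas, a linear code has length $n$ and dimensions $\mathbf d$, and $g$ is an integer with $0\le g\le\min\{d_{23},d_{32}\}$. An \emph{ordinary run} is one unmodified execution of the code.

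\begin{lemma}
\label{Lem:Out}
Suppose that $\rank T^{\out}\ge d_{21}+d_{31}+g$. Let users 1, 2 and 3 hold $\xi,p,q\in\F^g$, respectively. Then a linear scheme of length $2n$ delivers messages of dimensions $2\mathbf d-g\e_{23}$, and also delivers $\xi+p+q$ to users 2 and 3.
\end{lemma}
\begin{proof}
The matrix $T^{\out}E_1$ is injective, since the messages of user 1 are decodable. Choose $E'$ with $g$ columns such that $T^{\out}[E_1\ E']$ is injective. In the first run, let $u_1=E_1w_1+E'\xi$.

This shifts each decoder output by a linear function of $\xi$. User 1 removes the shift from the two messages it receives, and subtracts it in advance from the two messages it sends. The latter replaces $E'$ by $E'-E_1M$ for some matrix $M$, which preserves injectivity. Only the messages between users 2 and 3 remain affected: user 2 obtains $w_{23}+A\xi$ and user 3 obtains $w_{32}+A'\xi$, for some matrices $A$ and $A'$.

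By injectivity, $\xi$ is a linear function of $(y_2,u_2,y_3,u_3)$. Therefore $\xi=\xi_2+\xi_3$, where user 2 can compute $\xi_2$ and user 3 can compute $\xi_3$.

Choose a basis of $\F^g$ that contains bases of both $\ker A$ and $\ker A'$, and change the columns of $E'$ accordingly. The nonzero columns of $A$ are then linearly independent, and so are those of $A'$. Next change the bases of the spaces of $w_{23}$ and $w_{32}$ so that these columns become distinct unit vectors. Each coordinate of $\xi$ is now added to at most one coordinate of each of the two messages, and different coordinates of $\xi$ affect different message coordinates. We can thus treat the $g$ coordinates of $\xi,p,q$ separately.
\begin{itemize}
\item Suppose both messages are affected. Users 2 and 3 place $p$ and $q$ in the affected coordinates. They receive $\xi+q$ and $\xi+p$, respectively, and add their own symbols.
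\item Suppose only $w_{23}$ is affected. User 2 obtains $\xi+p+q$ in the same way, and sends it to user 3 in a subsequent ordinary run. The case of $w_{32}$ is symmetric.
\item Suppose neither is affected. The two users exchange $\xi_2+p$ and $\xi_3+q$ in that ordinary run.
\end{itemize}
Each case consumes one message coordinate in each direction between users 2 and 3. At most $g$ per direction are taken from the ordinary run, so these are available.
\end{proof}

\begin{lemma}
\label{Lem:In}
Suppose that $\rank T^{\inn}\ge d_{12}+d_{13}+g$. Let users 2 and 3 hold $p,q\in\F^g$, respectively. Then a linear scheme of length $2n$ delivers messages of dimensions $2\mathbf d-g\e_{23}$, and also delivers $p+q$ to all three users.
\end{lemma}
\begin{proof}
User 1 can form $\bar y=y_1-T_{11}u_1=T_{12}u_2+T_{13}u_3$, and it decodes $(w_{12},w_{13})=D\bar y$ for some matrix $D$. In particular, $DT^{\inn}$ has full row rank. Choose $D'$ with $g$ rows such that $\bigl[\begin{smallmatrix}D\\D'\end{smallmatrix}\bigr]T^{\inn}$ has full row rank. After subtracting combinations of the rows of $D$ from $D'$, we have under the code
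\[
D'\bar y=Aw_{23}+A'w_{32}.
\]
Apply the change of bases from the previous proof to the transposes of $A$ and $A'$. Each coordinate of $D'\bar y$ is then the sum of at most one coordinate of $w_{23}$ and at most one of $w_{32}$, and no message coordinate occurs twice.

By the full row rank, there are matrices $E_2'$ and $E_3'$ with
\[
D(T_{12}E_2'+T_{13}E_3')=0,\qquad D'(T_{12}E_2'+T_{13}E_3')=I.
\]
Suppose that users 2 and 3 both know $\zeta\in\F^g$ before a run, and add $E_2'\zeta$ and $E_3'\zeta$ to $u_2$ and $u_3$. They can cancel the effect on their own outputs. All six messages are therefore still decoded, and user 1 also obtains $Aw_{23}+A'w_{32}+\zeta$.

Precede this run by an ordinary run, and treat the $g$ coordinates separately. If the coordinate of $D'\bar y$ contains a coordinate of $w_{32}$, user 2 places $p$ there. Otherwise it sends $p$ to user 3 in the ordinary run, and $p$ is added to $\zeta$, which starts at zero. User 3 does the same with $q$ and $w_{23}$. User 1 obtains $p+q$, while users 2 and 3 learn both $p$ and $q$. Again one message coordinate is consumed in each direction.
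\end{proof}

\subsection{Exchanging Two-Way Rate}
For $\R\in\D$, define
\[
\delta(\R)=\min\bigl\{\lambda_1^{\out}-R_{21}-R_{31},\ \lambda_1^{\inn}-R_{12}-R_{13},\ R_{23},\ R_{32}\bigr\}.
\]

\begin{proposition}
\label{Prop:Move}
If $\R\in\D$ and $0\le\epsilon\le\delta(\R)$, then $\R+\epsilon(\e_{12}-\e_{23})\in\D$.
\end{proposition}
\begin{proof}
First let $\R$ be the rate tuple of a code of length $N$. Put $n=mN$ and $g=(n\delta(\R)-c_0)^+$. The two codes of Lemma~\ref{Lem:Saturate} satisfy the assumptions of Lemmas~\ref{Lem:Out} and~\ref{Lem:In}, respectively.

Introduce four additional messages in $\F^g$. Users 1 and 2 wish to exchange $\alpha_1$ and $\alpha_2$, and users 2 and 3 wish to exchange $\beta_2$ and $\beta_3$, where the subscript is the sender. Apply Lemma~\ref{Lem:Out} with $\xi=\alpha_1$, $p=\alpha_2+\beta_2$ and $q=\beta_3$. Users 2 and 3 learn
\[
\nu=\alpha_1+\alpha_2+\beta_2+\beta_3.
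\]
Afterwards apply Lemma~\ref{Lem:In} with $p=\nu-\beta_2$ and $q=-\beta_3$. All users learn $\alpha_1+\alpha_2$, so users 2 and 3 also learn $\beta_2+\beta_3$. Each user subtracts its own message, and both exchanges succeed.

This is a linear code of length $4n$ and dimensions
\[
4n\R-2g\e_{23}+g\e_{12}+g\e_{23}=4n\R+g(\e_{12}-\e_{23}).
\]
Letting $m\to\infty$ gives $\R+\frac14\delta(\R)(\e_{12}-\e_{23})\in\D$. Since $\delta$ is continuous and $\D$ is closed, this holds for every $\R\in\D$. Each such step multiplies $\delta$ by $3/4$, so iterating gives $\R+\delta(\R)(\e_{12}-\e_{23})\in\D$ in the limit. Convexity gives the intermediate points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Exchange}]
Put $\rho_{ij}=\min\{R_{ij},R_{ji}\}$, and define $\rho'_{ij}$ likewise. Since the differences $R_{ij}-R_{ji}$ agree, there is one tuple $\R^0\ge0$ with
\[
\R=\R^0+\sum_{i<j}\rho_{ij}\e_{ij},\qquad \R'=\R^0+\sum_{i<j}\rho'_{ij}\e_{ij}.
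\]
After scaling $\rho$ down, we may assume that $\rho$ and $\rho'$ have the same sum. If they differ, relabel the users so that $\rho_{23}>\rho'_{23}$ and $\rho_{12}<\rho'_{12}$. The outgoing and incoming rates of user 1 in $\R'$ both exceed those in $\R$ by $\rho_{23}-\rho'_{23}$. Since $\R'$ satisfies \eqref{Cut}, we get $\delta(\R)\ge\rho_{23}-\rho'_{23}$. Apply Proposition~\ref{Prop:Move} with $\epsilon=\min\{\rho_{23}-\rho'_{23},\rho'_{12}-\rho_{12}\}$. This makes one more entry of $\rho$ agree with $\rho'$. After at most two such moves we reach $\R'$.
\end{proof}

\begin{remark}
The cut-set bounds also hold for nonlinear codes, for capacity over a finite field and for DoF in a Gaussian network. Hence, whenever linear codes attain the largest two-way sum-rate among all codes, Theorem~\ref{Thm:Normal} shows that they attain the entire two-way region.
\end{remark}

\section{An Achievable Rate Region for Networks of Star-Channels}
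\label{Sec:Star}
We allocate the sub-channels to paths, and then convert the allocation into a code.

\subsection{Sub-channel Allocation}
A \emph{path} is a sequence of distinct nodes whose two ends are different users, together with a sub-channel for each step that contains both nodes of the step. A \emph{packing} gives the paths non-negative weights such that the total weight of the steps assigned to $B$ is at most $c_B$. It defines a two-way tuple, in which $R_{ij}$ is the total weight of the paths between $i$ and $j$.

Every packing satisfies
\begin{align}
\label{PackUpper}
\sum_{i\in S}r_i\le f(S).
\end{align}
Indeed, a path ending at $i$ has a step that crosses the boundary of $V_i$. A step crosses at most two of these boundaries, and each corresponding set $V_i$ splits the sub-channel of the step.

Lengths $\omega_B\ge0$ on the sub-channels induce a shortest-path distance $\dist$ on $V$. For $\mu_{ij}\ge0$, linear programming duality gives
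\begin{align}
\label{Dual}
\max_{\text{packings}}\ \sum_{i<j}\mu_{ij}R_{ij}=\min\Bigl\{\sum_Bc_B\omega_B:\ \dist(i,j)\ge\mu_{ij}\text{ for all users }i<j\Bigr\}.
\end{align}
The next lemma is a threshold-rounding form of the half-integrality results in \cite{GVY,Hirai}.

\begin{lemma}
\label{Lem:Round}
Let $\mu_1,\ldots,\mu_K\ge0$, and suppose that $\dist(i,j)\ge\mu_i+\mu_j$ for all users $i\ne j$. Then
\[
\sum_Bc_B\omega_B\ge\int_0^\infty f(\{i:\mu_i\ge\tau\})\,d\tau.
\]
\end{lemma}
\begin{proof}
For $\tau>0$, let $V_i(\tau)=\{v:\dist(i,v)\le\mu_i-\tau\}$. These sets are disjoint, and $V_i(\tau)\cap\K=\{i\}$ whenever $\mu_i\ge\tau$. They are therefore admissible in \eqref{f}. Let $\kappa_B(\tau)$ be the minimum of 2 and the number of them that split $B$. It suffices to prove $\int_0^\infty\kappa_B(\tau)\,d\tau\le\omega_B$.

Put $p_i=\mu_i-\min_{v\in B}\dist(i,v)$. Any two nodes of $B$ are within distance $\omega_B$, so $V_i(\tau)$ can split $B$ only if $p_i-\omega_B<\tau\le p_i$. This proves the claim if at most one $p_i$ is positive. Otherwise, let $p_i$ and $p_j$ be the two largest values. The integral is then at most
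\[
p_i+p_j\le\mu_i+\mu_j-\dist(i,j)+\omega_B\le\omega_B.\qedhere
\]
\end{proof}

\begin{proposition}
\label{Prop:Pack}
The following statements hold.
\begin{enumerate}
\item[(a)] The maximum of $\sum_{i\in S}r_i$ over packings is $f(S)$, and it is attained with at most $L$ paths.
\item[(b)] If $\bar r$ is as in Theorem~\ref{Thm:Star}(b), some packing with at most $L+K$ paths has $r_i\ge\bar r_i$ for all $i$.
\item[(c)] With the parameters of Theorem~\ref{Thm:Star}(c), we have $b\ge0$, and every tuple in $\mathcal P(a_1,a_2,a_3;b)$ is dominated by a packing with at most $L+3$ paths.
\end{enumerate}
\end{proposition}
\begin{proof}
For (a), let $\mu_i$ be the indicator of $i\in S$ and let $\mu_{ij}=\mu_i+\mu_j$. Then combine \eqref{PackUpper}, \eqref{Dual} and Lemma~\ref{Lem:Round}.

For (b), the assumption on $\bar r$ implies that the integral in Lemma~\ref{Lem:Round} is at least $\sum_i\mu_i\bar r_i$. Hence, for every $\mu\ge0$, some packing has $\sum_i\mu_ir_i\ge\sum_i\mu_i\bar r_i$. The separating hyperplane theorem gives a packing with $r\ge\bar r$.

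For (c), a packing attaining $f(\K)$ has $R_{jk}\ge a_i$ by \eqref{PackUpper}, so $b\ge0$. Now let $\bar\R\in\mathcal P(a_1,a_2,a_3;b)$ have throughputs $\bar r_i$. The truncation at 2 in \eqref{f} is inactive when $|S|=2$, so $f(\{i,j\})\ge f(\{i\})+f(\{j\})$. Therefore $\sum_{i\in S}\bar r_i\le f(S)$ for every $S$.

Given $\mu_{ij}\ge0$, take optimal lengths in \eqref{Dual}, and truncate the three distances between users at $\max_{i<j}\mu_{ij}$. The truncated distances are still at least $\mu_{ij}$ and satisfy the triangle inequality. Since there are three users, they have the form $\mu_i+\mu_j$ with $\mu_i\ge0$. Lemma~\ref{Lem:Round} gives
\[
\sum_Bc_B\omega_B\ge\sum_i\mu_i\bar r_i=\sum_{i<j}(\mu_i+\mu_j)\bar R_{ij}\ge\sum_{i<j}\mu_{ij}\bar R_{ij}.
\]
Separation again yields a packing that dominates $\bar\R$.

In the three cases, the path weights are subject to $L$, $L+K$ and $L+3$ linear constraints besides non-negativity. A basic solution has at most that many nonzero weights.
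\end{proof}

The constraints in \eqref{Dual} can be written with potentials $\pi_i(v)$, namely $\pi_i(i)=0$, $\pi_i(v)-\pi_i(v')\le\omega_B$ for $v,v'\in B$, and $\pi_i(j)\ge\mu_{ij}$. By part (a), this expresses $f(S)$ as a linear program of polynomial size.

\subsection{Coding over the Sub-channels}
We use the SCD with sub-channel grouping from \cite{CMSM}; see also \cite{SAKH}. It rests on the following result on successive computation \cite{NG,Nazer}. Suppose that two dithered codewords of a suitable nested-lattice code arrive with power $p$ each. Suppose also that the Gaussian noise and the independent lower lattice layers have total power at most $N_0$. Then the modulo-sum of the codewords can be decoded at any rate below $\hat C(\frac12+p/N_0)$, and their real sum can be recovered and subtracted.

\begin{lemma}
\label{Lem:Phy}
Given a packing, every path of weight $\varphi$ can carry the two-way rate $(\varphi-\frac12)^+$, simultaneously for all paths.
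\end{lemma}
\begin{proof}
Fix a star $s$. For each pair of its nodes, add up the weights of the steps between them that use sub-channels of $s$. Discard the pairs whose total is at most $\frac12$. Order the others by non-increasing index of their weakest leaf, and call their totals $\rho_1,\rho_2,\ldots$.

If the weakest leaf of pair $q$ is $\ell$, then pairs $1,\ldots,q$ use only sub-channels $\ell,\ldots,L_s$. These have total width $\hat C(\Gamma_{s,\ell})$. Hence $\gamma_q=4^{\rho_1+\cdots+\rho_q}$ is at most the SNR of every leaf in pair $q$. Put $\gamma_0=1$.

In the uplink, each leaf of pair $q$ sends a lattice codeword with received power $\gamma_q-\gamma_{q-1}$, compensating for the sign of its channel. If the hub belongs to the pair, it adds its own codeword to its received signal. The power constraints hold by telescoping. The hub decodes the modulo-sums from the top layer downwards. At layer $q$, noise and lower layers have power at most $1+2(\gamma_{q-1}-1)<2\gamma_{q-1}$. The computation rate is therefore at least
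\[
\hat C\Bigl(\frac12+\frac{\gamma_q-\gamma_{q-1}}{2\gamma_{q-1}}\Bigr)=\rho_q-\frac12.
\]

In the next block, the hub broadcasts the sums by Gaussian superposition coding, giving sum $q$ the power $P(1/\gamma_{q-1}-1/\gamma_q)$. A leaf in pair $q'$ decodes layers $1,\ldots,q'$ in this order. Its SNR is at least $\gamma_q$ for each $q\le q'$, so layer $q$ supports the rate
\[
C\Bigl(\frac{1/\gamma_{q-1}-1/\gamma_q}{2/\gamma_q}\Bigr)>\rho_q-\frac12.
\]
Each node subtracts its own message from the sum. Pair $q$ thus has a two-way link of rate $\rho_q-\frac12$, which is at least the sum of $(\varphi-\frac12)^+$ over the paths using it. Forwarding along the paths over many blocks proves the lemma.
\end{proof}

Each path loses at most half a bit in each direction. The path counts in Proposition~\ref{Prop:Pack} now give the three achievability statements, and the proof of Theorem~\ref{Thm:Star} is complete.

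\section{Special Cases}
\label{Sec:Special}
\subsection{The Normal Form Itself}
In Fig.~\ref{Fig}, users $j$ and $k$ share a noiseless link of rate $a_i$ in each direction. The relay receives the modulo-2 sum of three inputs of rate $b$, and broadcasts at rate $b$. The cut-set bounds give \eqref{P1}. Lemma~\ref{Lem:Public} gives \eqref{P2}, with $U_0$ the relay's broadcast, $Y_i$ the two link outputs at user $i$, and the other $U_i$ constant.

For achievability, use the direct links first. If at least two pairs exceed their direct links, then \eqref{P1}--\eqref{P2} bound the total excess by $b$, and the relay carries it. If only the pair $\{j,k\}$ exceeds its link, then \eqref{P1} shows that whatever the relay cannot carry fits on the two links through user $i$.

\subsection{The 3WC and the Star-Channel}
For two-way tuples, the eight inequalities of \cite[Theorem 1]{CMSM} with $\Gamma_3\ge\Gamma_2\ge\Gamma_1$ reduce to
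\[
\mathcal P\bigl(0,0,\hat C(\Gamma_3)-\hat C(\Gamma_2);\,\hat C(\Gamma_2)\bigr).
\]
The DoF region of the generic MIMO 3WC with $M_1\ge M_2\ge M_3$ antennas \cite[Theorem 4]{Neu} similarly reduces to $\mathcal P(0,0,M_2-M_3;M_3)$. Both have the shape given by Theorem~\ref{Thm:Normal}.

For a single star with $K$ users around a relay, the minimum in \eqref{f} places the relay with the strongest user. This gives $f(\K)=2\hat C(\Gamma_{s,2})$, and recovers the constant-gap sum-capacity result of \cite{CSA} with a different gap. If all stars are TWCs, a sub-channel is never split more than twice. Proposition~\ref{Prop:Pack}(a) with $S=\K$ is then the fractional Lov\'asz--Cherkassky theorem.

\subsection{Two Relays}
Consider three users and two relays, with SNR $\Gamma$ on all six links. The first relay has a separate TWC to each user, and the second is the hub of a Y-channel. Write $c=\hat C(\Gamma)$.

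The Y-channel always contributes $2c$ to $f(\K)$. The TWCs contribute $3c$ if the first relay lies in no $V_i$, and $4c$ otherwise. Hence
\[
5c-6\le C_\Sigma\le5c+18,
\]
and the normal form is $\mathcal P(c/2,c/2,c/2;c)$.

Now merge each relay with any user, say the first relay with user $i$. The TWCs then serve the pairs $\{i,j\}$ and $\{i,k\}$, and the Y-channel serves $\{j,k\}$. All six rates can thus equal $(c-\frac12)^+$ in every merged network. No combination of cut-set bounds and three-node bounds for the merged networks can therefore exclude a sum-rate of $6c-3$. The improvement from Lemma~\ref{Lem:Public} grows without bound with $\Gamma$.

\section{Conclusion}
\label{Sec:Conc}
We have shown that the $\Delta$ and the Y suffice to describe linearly coded two-way communication among three users, whatever linear network connects them. The reason is that users can cancel all interference from earlier blocks, which makes two-way rate exchangeable between pairs. For networks of Gaussian star-channels on orthogonal bands, the same normal form holds for all codes within a constant gap, and its parameters are given by linear programs. In these networks, two-way relaying along paths also achieves the sum-capacity within a constant gap for any number of users.

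Three questions remain open. Does the exchange theorem hold for nonlinear codes? The proof of Lemma~\ref{Lem:Saturate} uses linearity to divide the interference between the two ends of a message. Can $\sigma$ be computed when the relays interfere arbitrarily? Finally, Theorem~\ref{Thm:Exchange} reduces the six-dimensional linear region to the cut-set bounds and the largest sum-rate as a function of the three differences $R_{ij}-R_{ji}$. Which functions occur?

\appendices
\section{Proof of Lemma~\ref{Lem:Quant}}
\label{App:Quant}
Let $\Lambda$ be twice the length of a standard Gaussian vector in $\mathbb R^3$, and let $\zeta$ be independent of it and uniform on $[-\frac12,\frac12]$. A coordinate of a uniform point on the unit sphere in $\mathbb R^3$ is uniform on $[-1,1]$, so $\Lambda\zeta\sim\mathcal N(0,1)$. Take $\theta=(\Lambda,\zeta)$. Let $Q$ be the integer nearest to $x/\Lambda+\zeta$, and let $y=\Lambda(Q-\zeta)$. Given $x$ and $\Lambda$, the error $y-x$ is uniform on $[-\Lambda/2,\Lambda/2]$. Hence $y\sim\mathcal N(x,1)$.

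Given $\Lambda$, the output $y$ and the pair $(Q,\zeta)$ determine each other almost surely. For the vector $Y$ of $m$ outputs, it follows that
\begin{align*}
H(\mathbf Q|\boldsymbol\theta)&=I(X;\mathbf Q,\boldsymbol\zeta|\boldsymbol\Lambda)=I(X;Y|\boldsymbol\Lambda)=h(Y|\boldsymbol\Lambda)-m\,\mathbb E[\log\Lambda]\\
&\le\tfrac12\log\det\bigl(I+\mathbb E[XX^{\mathsf T}]\bigr)+\tfrac m2\log(2\pi e)-m\,\mathbb E[\log\Lambda].
\end{align*}
The density of $\Lambda\zeta$ at zero is $\mathbb E[1/\Lambda]=1/\sqrt{2\pi}$. Jensen's inequality therefore gives $\mathbb E[\log\Lambda]\ge\frac12\log(2\pi)$. Since $\frac12\log e<1$, this proves \eqref{QuantBound}.

\section{Proof of Lemma~\ref{Lem:Flow}}
\label{App:Flow}
We follow the matroid approach of \cite{YS,GIZ}. Treat users 2 and 3 as one node. In either direction there is then a source $\mathsf s$, a destination $\mathsf d$, and a minimum cut rank $\lambda$. Delete the outputs of $\mathsf s$ and the inputs of $\mathsf d$. Let $o_v$ be the remaining number of outputs of $v$, and let $H$ be the remaining channel matrix.

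Each column of $[I\ \ H]$ corresponds to an output or an input, and so belongs to a node. Assign the quota $q_v=o_v$ to each relay, and put $q_{\mathsf s}=\lambda$ and $q_{\mathsf d}=o_{\mathsf d}-\lambda\ge0$. The columns belonging to a node set $\Omega$ have rank
\[
\sum_{v\in\Omega}o_v+\rank H_{\Omega^c,\Omega}\ \ge\ \sum_{v\in\Omega}q_v.
\]
Rado's theorem \cite{Rado} states that under exactly these conditions one can select $q_v$ columns at each node $v$ so that all selected columns are linearly independent. They form a basis, because $\sum_vq_v=\sum_vo_v$.

Keep the inputs whose columns were selected and the outputs whose columns were not. The corresponding submatrix
\[
\bar H=\begin{bmatrix}H_{\mathsf{ds}}&H_{\mathsf{dr}}\\H_{\mathsf{rs}}&H_{\mathsf{rr}}\end{bmatrix}
\]
is nonsingular, where $\mathsf r$ refers to the relays. The source keeps $\lambda$ inputs, the destination keeps $\lambda$ outputs, and each relay keeps equally many of each. Let each relay forward its kept outputs to its kept inputs with unit delay, and order the rows and columns of $H_{\mathsf{rr}}$ to match.

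With delay variable $z$, the transfer matrix is
\[
T(z)=H_{\mathsf{ds}}+H_{\mathsf{dr}}(z^{-1}I-H_{\mathsf{rr}})^{-1}H_{\mathsf{rs}}\in\F[[z]]^{\lambda\times\lambda}.
\]
It is a Schur complement in the matrix obtained from $\bar H$ by replacing $H_{\mathsf{rr}}$ with $H_{\mathsf{rr}}-z^{-1}I$. The determinant of that matrix is a polynomial in $z^{-1}$ with constant term $\det\bar H\ne0$. Hence $\det T(z)\ne0$. Let $c_0$ be its order of vanishing at $z=0$. By the Smith normal form over $\F[[z]]$, the map induced by $T(z)$ modulo $z^m$ has a kernel of dimension at most $c_0$. This is the map over $m$ channel uses, so its rank is at least $m\lambda-c_0$.

\end{document}
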